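# Sharp Oracle Inequalities for Low Rank Kernel Embeddings at Every Computational Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables give the kernel embedding of a multivariate distribution a low rank structure. However, the guarantee of Song and Dai for using this structure inflates the model error, needs a singular value assumption, and is never better than the guarantee for the empirical embedding. In this paper we remove all three limitations. From $n$ observations of $d$ variables, and for any level $\ell\ge d^2$, we compute in time $(nr)^{O(dr^2\ell)}$ an estimator whose mean squared error exceeds the best rank $r$ squared error by
$$O\big(d^2r^4B\log(nr)\cdot \ell\,(1+m/\ell)^{d/2}/n\big).$$
Here $m$ bounds the kernel, $B$ bounds second moments, and the empirical embedding has squared error of order $m^d/n$. For fixed $d$ and $r$, our remainder falls from $m^{d/2}/n$ in polynomial time to the one-dimensional order $m/n$. A lower bound for low degree estimators matches this whole curve up to logarithms.

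## 1 Introduction

Continuous measurements on many variables often have dependencies that no simple parametric family describes. Kernel embeddings [2] represent the law of such data by a tensor $\mathcal C$ of expected features. A narrow kernel resolves fine detail, but it is costly: if $k(x,x)=m$, the empirical embedding $\bar{\mathcal C}$ has mean squared error $(m^d-\|\mathcal C\|^2)/n$. When a few latent states explain most of the dependence, one hopes to do much better.

Song and Dai [1] truncate $\bar{\mathcal C}$ to rank $r$ along a caterpillar tree. Their Theorems 2 and 3 bound the error of the result by
$$\sqrt{d-1}\,\epsilon+(1+1/\lambda)^{d-2}\,\|\mathcal C-\bar{\mathcal C}\|. \tag{1}$$
Here $\epsilon$ bounds the rank $r$ error of each reshaping of $\mathcal C$, and $\lambda$ is a lower bound on the $r$-th singular values. However, (1) is never smaller than the error of $\bar{\mathcal C}$ itself. They point this out and ask for a sharper analysis.

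We show how much low rank structure can gain, and at what computational price. As an illustration, consider a density of smoothness $\beta$, with $d$ and $r$ fixed. Ordinary kernel estimators have squared error $n^{-2\beta/(2\beta+d)}$. Our excess over the best rank $r$ squared error has the same form, up to a logarithm, with $d$ replaced by a smaller number.

| Estimator | Time | Effective dimension |
|---|---|---|
| Ordinary kernel estimator | polynomial | $d$ |
| This paper, constant level | polynomial | $d/2$ |
| This paper, level $m^\alpha$ with $0<\alpha\le1$ | $n^{O(m^\alpha)}$ | $\alpha+(1-\alpha)d/2$ |

Several later methods reach one-dimensional rates efficiently when the signal is strong. They assume large singular values [4, 5] or singular value gaps [6]. Those that allow misspecification multiply the model error by a constant. Estimators without spectral assumptions [7, 8] come with no efficient algorithm. The closest efficient result with leading constant one is singular value thresholding [9], which, applied to the middle reshaping, leaves a remainder of order $m^{\lceil d/2\rceil}/n$. Tradeoffs between time and sample size are known for refuting XOR formulas and finding planted rank one signals [11–15]. To our knowledge, no such tradeoff was known for a sharp oracle inequality, where the distribution need not be close to the model.

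A second contribution is the method. We forecast each observation so that the accumulated residual stays small in low rank directions, and we alternate this with the truncation of [1]. Its factor $\sqrt{d-1}$ then affects only the remainder. Several ingredients are borrowed. The matrices of Section 3 are a form of the Kikuchi and bosonic matrices of [12, 13], and contracting two copies of a tensor is the usual device for odd orders [10, 14]. The forecaster combines defensive forecasting [16] with matrix exponential potentials [17, 18]. Restarting from a truncated iterate appears in [19].

The next three sections set up the tensor tools. We then give the algorithm, its guarantees, and the application to density estimation.

## 2 Kernel Embeddings of Distributions

Let $X=(X_1,\dots,X_d)$ with $d\ge2$. Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal F$ and feature map $\phi$. For $I\subseteq[d]$, put $\phi_I(X)=\bigotimes_{j\in I}\phi(X_j)\in\mathcal F^I$. The embedding is $\mathcal C=\mathbb E\,\phi_{[d]}(X)$. We write $\|\cdot\|$ for the Hilbert (generalized Frobenius) norm, and $c$ for universal constants.

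Our only assumption is that, for known $m,B\ge1$,
$$k(x,x)\le m,\qquad \mathbb E\langle u,\phi_I(X)\rangle^2\le B\|u\|^2\quad\text{for all } I\subseteq[d],\ u\in\mathcal F^I. \tag{A}$$
It implies $\|\mathcal C\|^2\le B$.

Every bounded kernel satisfies (A) with $B=m^d$, but $B$ can be much smaller. For example, the Gaussian kernel of bandwidth $h$ used in [1] has Fourier transform at most one, so $\|u\|_{L^2}\le\|u\|$. Then $m=\max\{1,(\sqrt{2\pi}h)^{-1}\}$, and $B\ge1$ can be any bound on the joint and marginal densities, whatever $h$ is.

## 3 Higher Order Tensors as Large Matrices

We write $\langle Q,Q'\rangle_J$ for the contraction of two tensors along the modes in $J$. Once a vector $g_j$ is fixed for each mode, $Q[I]$ denotes $Q$ contracted with $g_j$ in every mode $j\notin I$. Thus $Q[\emptyset]$ is a number.

The next lemma turns this number into a quadratic form. Its key feature is that each term in the second moment bound leaves modes open in only one of two groups.

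**Lemma 1.** *Let $\mathcal G_j$, $j\in\mathcal I_1\sqcup\mathcal I_2$, be Euclidean spaces, and let $s\ge1$ be an integer. There is a linear map $\Gamma$ from $\bigotimes_j\mathcal G_j$ to symmetric matrices of size at most $2\prod_j(\dim\mathcal G_j+1)^s$ with the following property. For any $g_j\in\mathcal G_j$ with $\|g_j\|\le1$, there is a unit vector $\psi$ such that, for all $Q$,*
$$\psi^\top\Gamma(Q)\psi=Q[\emptyset],\qquad \|\Gamma(Q)\psi\|^2\le\frac12\sum_{b=1}^2\sum_{I\subseteq\mathcal I_b}s^{-|I|}\|Q[I]\|^2.$$

**Proof.** Add one coordinate to each space, extend each $g_j$ to a unit vector, and extend $Q$ by zeros.

For $f$ in an enlarged space $\mathcal G$, let $a(f):\mathcal G^{\otimes(s-1)}\to\mathcal G^{\otimes s}$ be the average of the $s$ ways of inserting $f$ as a factor. For a unit vector $g$,
$$a(f)^\top g^{\otimes s}=\langle f,g\rangle g^{\otimes(s-1)},\qquad \|a(f)g^{\otimes(s-1)}\|^2=\tfrac{s-1}{s}\langle f,g\rangle^2+\tfrac1s\|f\|^2.$$
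Extend $\Gamma_0(\bigotimes_jf_j)=\bigotimes_{\mathcal I_1}a(f_j)\otimes\bigotimes_{\mathcal I_2}a(f_j)^\top$ linearly. Let $y=\bigotimes_{\mathcal I_1}g_j^{\otimes s}\otimes\bigotimes_{\mathcal I_2}g_j^{\otimes(s-1)}$, and define $z$ by exchanging the exponents $s$ and $s-1$. Then $y^\top\Gamma_0(Q)z=Q[\emptyset]$.

The map $Q\mapsto\Gamma_0(Q)z$ is a tensor product of linear maps. Their Gram operators are at most $g_jg_j^\top+\mathrm{Id}/s$ on $\mathcal I_1$, and equal $g_jg_j^\top$ on $\mathcal I_2$. Expanding the product gives
$$\|\Gamma_0(Q)z\|^2\le\sum_{I\subseteq\mathcal I_1}s^{-|I|}\|Q[I]\|^2.$$
The same holds for $\Gamma_0(Q)^\top y$ with $\mathcal I_2$. Take $\Gamma=\begin{pmatrix}0&\Gamma_0\\ \Gamma_0^\top&0\end{pmatrix}$ and $\psi=(y,z)/\sqrt2$. ∎

## 4 Low Rank Kernel Embeddings and Their Cores

As in [1], we work with the caterpillar tree. Let $\mathcal H(r)$ consist of the tensors whose reshapings $(X_{1:j};X_{j+1:d})$, $1\le j<d$, all have rank at most $r$. Put
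$$\mathrm{OPT}_r=\inf_{T\in\mathcal H(r)}\|\mathcal C-T\|.$$
The embedding of a hidden Markov model with $r$ states lies in $\mathcal H(r)$. That of any latent tree with $r$ states and observed leaves lies in $\mathcal H(r^{\lfloor d/2\rfloor})$, since each one-variable reshaping has rank at most $r$. For fixed $d$, our rates therefore cover all tree topologies at once.

Let $\mathrm{Trunc}_r$ denote Algorithm 1 of [1], the tensor train SVD of [3]. Its output lies in $\mathcal H(r)$ and is an orthogonal projection of its input. By [1, Theorem 2] or [3],
$$\|S-\mathrm{Trunc}_r(S)\|\le\sqrt{d-1}\,\|S-T\|\quad\text{for all }T\in\mathcal H(r). \tag{2}$$
The same theorem gives $\mathrm{OPT}_r\le\sqrt{d-1}\,\epsilon$.

Fix subspaces $\mathcal F_j\subseteq\mathcal F$ of dimension at most $n$, and set
$$\mathcal E=\textstyle\bigotimes_j\mathcal F_j,\qquad \rho=2r,\qquad \mathcal G_j=\mathcal F_j\otimes\mathbb R^{\rho\times\rho}.$$
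A *core* $g\in\mathcal G_j$ maps $f\in\mathcal F_j$ to a matrix $g(f)$. Define a linear map $G\mapsto G^\uparrow$ from $\mathcal E$ to $\bigotimes_j\mathcal G_j$ by
$$\big\langle(f_1\otimes\dots\otimes f_d)^\uparrow,\ g_1\otimes\dots\otimes g_d\big\rangle=\rho^{d/2}\big(g_1(f_1)\cdots g_d(f_d)\big)_{11}. \tag{3}$$

Let $\mathfrak S$ be the compact convex set of operators $\Sigma\succeq0$ on $\mathcal E$ whose partial traces satisfy $\operatorname{tr}_I\Sigma\preceq4Bm^{|I|}\,\mathrm{Id}$ for all $I\subseteq[d]$. A random tensor $G$ has $\mathbb E\,GG^\top\in\mathfrak S$ exactly when
$$\mathbb E\|\langle G,u\rangle_{I^c}\|^2\le4Bm^{|I|}\|u\|^2\quad\text{for all } I \text{ and } u\in\textstyle\bigotimes_{j\notin I}\mathcal F_j. \tag{4}$$

**Lemma 2.** *For every unit tensor $\Delta\in\mathcal E\cap\mathcal H(\rho)$, there are cores with $\|g_j\|\le1$ such that $G^\uparrow[\emptyset]=\langle G,\Delta\rangle$ for all $G$. Moreover, if $\mathbb E\,GG^\top\in\mathfrak S$, the sets $I$ and $J$ are disjoint, and $w\in\bigotimes_{j\in J}\mathcal G_j$, then*
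$$\mathbb E\big\|\langle G^\uparrow[I\cup J],w\rangle_J\big\|^2\le4Bm^{|I|}\rho^{2|I|+2|J|}\|w\|^2.$$

**Proof.** Decompose $\Delta$ exactly by successive SVDs from the left. Pad the cores with zeros and divide them by $\sqrt\rho$. The right side of (3) then equals $\langle\Delta,\bigotimes_jf_j\rangle$. Also $\rho\sum_e g_j(e)^\top g_j(e)\preceq\mathrm{Id}$, where $e$ runs over an orthonormal basis of $\mathcal F_j$. Taking traces gives $\|g_j\|\le1$.

Let $\alpha=(\alpha_I,\alpha_J)$ assign one of the $\rho^2$ matrix units to each $j\in I\cup J$. Substituting these units for $g_j(f_j)$ in (3) defines a tensor $\Delta_\alpha$ on the remaining modes. The matrix units $E$ satisfy $\rho\sum_EE^\top E=\rho^2\,\mathrm{Id}$. Summing the squared entries one mode at a time, from the left, therefore gives
$$\sum_\alpha\|\Delta_\alpha\|^2\le\rho^{2|I|+2|J|}.$$

The $\alpha_I$ component of $\langle G^\uparrow[I\cup J],w\rangle_J$ is $\langle G,\sum_{\alpha_J}w_{\alpha_J}\otimes\Delta_\alpha\rangle_{I^c}$. By (4) and Cauchy–Schwarz, its second moment is at most $4Bm^{|I|}\|w\|^2\sum_{\alpha_J}\|\Delta_\alpha\|^2$. Sum over $\alpha_I$. ∎

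## 5 Low Rank Estimation by Repeated Decomposition

Algorithm 1 uses truncation only to choose a center for the next epoch. It returns an average of the untruncated estimates.

---
**Algorithm 1** Low Rank Estimation of Kernel Embeddings

**In:** $n\ge8$ i.i.d. observations, rank $r$, integer level $\ell\ge d^2$, bounds $m$ and $B$
**Out:** an estimate $\widehat{\mathcal C}$

1. Let $\mathcal F_j$ be the span of $\phi(x_j)$ over the first $\lfloor n/2\rfloor$ observations, and let $P_j$ project onto it.
2. Replace each remaining observation $x$ by $Y=\bigotimes_jP_j\phi(x_j)\in\mathcal E$. Set $T_0=0$.
3. For $i=1,\dots,i_*=\lfloor\log_2(n/4)\rfloor$, compute $\bar S_i=\mathrm{Forecast}(T_{i-1})$ on $2^i$ unused observations, and set $T_i=\mathrm{Trunc}_r(\bar S_i)$.
4. Return $\widehat{\mathcal C}=\sum_i4^i\bar S_i\big/\sum_i4^i$.
---

## 6 Kernel Algorithm

Factoring the kernel matrices gives orthonormal coordinates on each $\mathcal F_j$, so all remaining steps are finite dimensional. We now define Forecast on $N\le n$ observations. Put
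$$s=\rho^2\ell,\qquad \kappa=1+m/\ell,\qquad \theta_J=\frac{\ell^{(|J|+1)/2}}{96\,BN\kappa^{d/2}}.$$

For each nonempty $J\subseteq[d]$, split $J^c=A_1\sqcup A_2$ with $|A_1|,|A_2|\le d/2$. This is possible for odd and even $d$, because $|J^c|\le d-1$.

For $G,W\in\mathcal E$, the tensor $\langle G^\uparrow,W^\uparrow\rangle_J$ has two copies of each mode in $J^c$. Let $\mathcal I_1$ consist of the modes $A_1$ of $G$ and the modes $A_2$ of $W$, and let $\mathcal I_2$ consist of the others. With $\Gamma_J$ the resulting map of Lemma 1, define the block diagonal matrix
$$\mathcal L_W(G)=\bigoplus_{J\ne\emptyset}\theta_J\,s^{-|J|}\,\Gamma_J\big(\langle G^\uparrow,W^\uparrow\rangle_J\big).$$
Its size is $\nu\le2^{d+1}(\rho^2n+1)^{2ds}$.

For an orthonormal basis $(e_a)$ of $\mathcal E$, let $\mathcal V_W(\Sigma)=\sum_{a,b}\Sigma_{ab}\,\mathcal L_W(e_a)\mathcal L_W(e_b)$. This equals $\mathbb E\,\mathcal L_W(G)^2$ whenever $\mathbb E\,GG^\top=\Sigma$.

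---
**Algorithm 2** Forecast$(T)$

**In:** a center $T\in\mathcal E$ with $\|T\|^2\le B$, observations $Y_1,\dots,Y_N$
**Out:** $\bar S=\frac1N\sum_tS_t$

Set $W_0=0$, $H_0=0$ and $\eta=B/(\nu+N)$. For $t=1,\dots,N$, write $\mathcal L_t=\mathcal L_{W_{t-1}}$ and $\mathcal V_t=\mathcal V_{W_{t-1}}$, and do the following.

1. Find $\Sigma_t\in\mathfrak S$ such that $V_t=\mathcal V_t(\Sigma_t)$ and $R_t=\exp(H_{t-1}-V_t)$ satisfy
$$\operatorname{tr}\big(R_t\mathcal V_t(\Sigma)\big)\le\operatorname{tr}(R_tV_t)+1\quad\text{for all }\Sigma\in\mathfrak S. \tag{5}$$
2. Define $U_t\in\mathcal E$ by $\langle U_t,G\rangle=\operatorname{tr}(R_t\mathcal L_t(G))$. Let $S_t$ be the projection of $T+\eta U_t$ onto the ball $\{\|S\|^2\le B\}$.
3. Read $Y_t$, and set $G_t=Y_t-S_t$ and $Z_t=\mathcal L_t(G_t)$.
4. Update $W_t=W_{t-1}+G_t$ and $H_t=H_{t-1}-V_t+Z_t-Z_t^2$.
---

Condition (5) holds at an approximate minimizer of the convex function $\operatorname{tr}\exp(H_{t-1}-\mathcal V_t(\Sigma))$ on $\mathfrak S$ (Appendix A). Block $J$ of $H_t$ records the growth of $\|W_t^\uparrow[J]\|^2$ for all choices of cores at once. Step 2 moves the forecast so as to keep $\operatorname{tr}e^{H_t}$ small.

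## 7 Performance Guarantees

Our main result replaces both terms of (1). Its proof is in Appendix B.

**Theorem 3.** *For every distribution and kernel satisfying (A), every $r\ge1$ and every $\ell\ge d^2$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat{\mathcal C}-\mathcal C\|^2\le\mathrm{OPT}_r^2+\mathcal R_\ell,\qquad \mathcal R_\ell=c\,d^2r^4B\log(nr)\,\frac{\ell\,(1+m/\ell)^{d/2}}{n}.$$
*The rank $r$ tensor $\mathrm{Trunc}_r(\widehat{\mathcal C})$ has mean squared error at most $(2d-1)(\mathrm{OPT}_r^2+\mathcal R_\ell)$. The running time is $(nr)^{O(dr^2\ell)}$, up to a factor polynomial in $\log(mB)$.*

The model error of $\widehat{\mathcal C}$ has constant one, and no singular value appears. At $\ell=d^2$, the time is polynomial for fixed $d$ and $r$, and $m^d$ is replaced by its square root. At $\ell=\lceil d(d+m)\rceil$, the remainder is at most $c\,d^3r^4B(d+m)\log(nr)/n$, which is linear in $m$ and polynomial in $d$.

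We bound the total error directly because the estimation error as defined in [1] need not vanish. Take $d=2$, $r=1$, and let $X_1=X_2$ be uniform on two points with orthonormal features $e_1,e_2$. Then $\lambda=1/2$. For odd $n$, $\mathrm{Trunc}_1(\bar{\mathcal C})$ is a multiple, larger than $1/2$, of $e_1\otimes e_1$ or of $e_2\otimes e_2$, with equal probability. It concentrates near no fixed tensor. Theorem 3 of [1] thus needs an additional gap assumption.

The statistical content of our result is the following theorem, proved in Appendix C. It says that Forecast does not overshoot and is almost unbiased in low rank directions.

**Theorem 4.** *Fix the spaces $\mathcal F_j$, and let $\mathcal C'=\mathbb EY$. For every center $T$, and every $\Delta\in\mathcal E\cap\mathcal H(2r)$, Algorithm 2 satisfies*
$$\mathbb E\langle\bar S-\mathcal C',\bar S-T\rangle\le\frac BN,\qquad \langle\mathbb E\bar S-\mathcal C',\Delta\rangle^2\le\frac{\omega}{N}\|\Delta\|^2,$$
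*where $\omega=c\,dr^4B\log(nr)\,\ell\kappa^{d/2}$.*

Next we ask whether the dependence on $m$ and $\ell$ can be improved. An estimator has *degree $D$* if it is a sum of square integrable functions, each depending on at most $D$ observations. The proof of the following bound is in Appendix D.

**Theorem 5.** *Let $q,D\ge1$ be integers, and suppose*
$$\frac2n\le\tau\le\min\Big\{2^{-d},\ \frac{q^{d/2}}{6n(D+1)^{d/2-1}}\Big\}.$$
*There are a kernel and a finite family of four-state hidden Markov models with $m=2q+1$, $B=2$ and $\mathrm{OPT}_2=0$, such that every estimator of degree $D$ has mean squared error at least $\tau/4$ on some member of the family.*

Fix $d$ and $r\ge2$, let $\ell\le m$, and let $D$ equal $\ell$ up to logarithmic factors. Then Theorem 5 matches $\min\{1,\mathcal R_\ell\}$ up to logarithmic factors. Such degrees are the usual proxy for time $n^{O(\ell)}$ [22]. The theorem is unconditional for this class of estimators, but it is not a lower bound for all algorithms with that running time.

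## 8 Density Estimation

Let $p\le B$ be a density on $[0,1]^d$ whose Fourier coefficients satisfy $\sum_{z\in\mathbb Z^d}(1+|z|^2)^\beta|p_z|^2\le R^2$, with $\beta>0$. Let $\mathrm{OPT}_r(p)$ be its $L^2$ distance to the functions of caterpillar rank at most $r$. In this section, constants may depend on $d,r,\beta,B,R$.

**Corollary 6.** *Let $\alpha\in[0,1]$ and $d_\alpha=\alpha+(1-\alpha)d/2$, and let $m\asymp(n/\log n)^{1/(2\beta+d_\alpha)}$ be odd. An estimator computable in time $n^{O(m^\alpha)}$ satisfies*
$$\mathbb E\|\widehat p-p\|_{L^2}^2\le\mathrm{OPT}_r(p)^2+O\big((\log n/n)^{2\beta/(2\beta+d_\alpha)}\big).$$
*If $R>1$ and $B,r\ge2$, no estimator of degree $m^\alpha\operatorname{polylog}n$ improves this remainder by more than logarithmic factors, even over densities with $\mathrm{OPT}_r(p)=0$.*

**Proof.** Use the Dirichlet kernel $k(x,x')=\sum_{|z|<m/2}e^{2\pi iz(x-x')}$. Its Hilbert norm is the $L^2$ norm, (A) holds, and $\mathcal C$ is the Fourier projection of $p$. This projection acts on each variable separately, so it increases neither ranks nor distances. Hence $\mathrm{OPT}_r\le\mathrm{OPT}_r(p)$. Also $\|p-\mathcal C\|^2\le R^2(m/2)^{-2\beta}$.

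Apply Theorem 3 with $\ell=\max\{d^2,\lceil m^\alpha\rceil\}$, for which $\ell\kappa^{d/2}=O(m^{d_\alpha})$, and add the two orthogonal errors. The lower bound is proved in Appendix D. ∎

At $\alpha=0$, we estimate in polynomial time with the exponent $4\beta/(4\beta+d)$ of nonparametric testing [23]. At $\alpha=1$, we reach the minimax exponent for a single variable.

## 9 Discussion and Conclusion

Low rank structure gives a provable gain over the empirical embedding, with no spectral assumption and no inflation of the model error. Several issues remain. First, the matrices in Algorithm 2 are very large even at the lowest level, and we report no experiments. Second, we do not claim that the factor $d^2r^4\log(nr)$ is optimal. Third, our bounds hold in expectation, and the leading constant one is attained by an estimator whose rank may exceed $r$.

## A Kernel Algorithm

**Running time.** We use real arithmetic and count kernel evaluations at unit cost. Eigendecompositions and exponentials of symmetric matrices are treated as polynomial time operations. All arrays have size $(nr)^{O(ds)}$, so only step 1 of Algorithm 2 needs attention.

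The function $f(\Sigma)=\operatorname{tr}\exp(H_{t-1}-\mathcal V_t(\Sigma))$ is convex. Its derivative at $\Sigma_t$ in the direction $\Sigma-\Sigma_t$ is $-\gamma$, where $\gamma=\operatorname{tr}(R_t\mathcal V_t(\Sigma-\Sigma_t))$. Let $K\ge1$ bound the second derivative of $f$ along segments in $\mathfrak S$ parametrized by $[0,1]$. A step of length $1/K$ lowers $f$ by at least $(\gamma-1/2)/K$. Hence any feasible point within $1/(2K)$ of the minimum value satisfies (5).

We have $H_t\preceq(t/4)\,\mathrm{Id}$ and $\|W_t\|\le t(m^{d/2}+\sqrt B)$. So $\log K$ is polynomial in the array sizes and $\log(mB)$. The set $\mathfrak S$ is given by $2^d+1$ matrix inequalities and contains every $\Sigma\succeq0$ of trace at most one. The ellipsoid method therefore finds such a point within the stated time.

**Restriction to the sample span.** The following estimate uses a residual recursion of the kind in [20].

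**Lemma 7.** *Let $M_j=\mathbb E\,\phi(X_j)\otimes\phi(X_j)$. Then $\mathbb E\|P_j^\perp M_jP_j^\perp\|_{\rm op}\le cm\log(n)/n$.*

**Proof.** Drop $j$. Let $P_{(t)}$ project onto the span of the first $t$ features, and put $K_t=M^{1/2}P_{(t)}^\perp M^{1/2}$. The $K_t$ decrease, $\operatorname{tr}K_0\le m$, and $\|K_t\|_{\rm op}=\|P_{(t)}^\perp MP_{(t)}^\perp\|_{\rm op}$.

If $y$ is the component of the next feature orthogonal to the current span, then $P_{(t+1)}\succeq P_{(t)}+yy^\top/m$. Given the first $t$ features, the mean of $K_{t+1}$ is therefore at most $K_t-K_t^2/m$.

For integers $a\ge1$, Jensen's inequality in an eigenbasis of $K_{t+1}$ gives $\operatorname{tr}K_{t+1}^a\le\operatorname{tr}(K_{t+1}K_t^{a-1})$. Hence
$$\mathbb E\operatorname{tr}K_{t+1}^a\le\mathbb E\operatorname{tr}K_t^a-\mathbb E\operatorname{tr}K_t^{a+1}/m.$$
Summing over $b$ steps and using monotonicity gives $\mathbb E\operatorname{tr}K_{t+b}^{a+1}\le(m/b)\,\mathbb E\operatorname{tr}K_t^a$. By iteration, $\mathbb E\operatorname{tr}K_{ab}^{a+1}\le m(m/b)^a$.

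Take $n_0=\lfloor n/2\rfloor$, $a=\lceil\log n_0\rceil$ and $b=\lfloor n_0/a\rfloor$. Then $\mathbb E\|K_{n_0}\|_{\rm op}\le mb^{-a/(a+1)}\le em/b$. ∎

## B Bounding Model Error

We deduce Theorem 3 from Theorem 4. Since $0\in\mathcal H(r)$, it suffices to compare with a fixed $T^*\in\mathcal H(r)$ satisfying $\|\mathcal C-T^*\|\le\|\mathcal C\|$. Let $\Pi=\bigotimes_jP_j$, so that $\mathcal C'=\Pi\mathcal C$. Put $T'=\Pi T^*$. Then $T'\in\mathcal H(r)$ and $\|T'\|^2\le4B$.

**The error inside $\mathcal E$.** Condition on the spaces $\mathcal F_j$. With $\bar S_0=0$, put
$$e_i=\mathbb E\|\bar S_i-\mathcal C'\|^2-\|T'-\mathcal C'\|^2,\qquad \delta_i=\mathbb E\|\bar S_i-T'\|^2.$$
Every center is valid, because $\|T_i\|^2\le\|\bar S_i\|^2\le B$. By (2),
$$\mathbb E\|T_i-T'\|^2\le(1+\sqrt{d-1})^2\delta_i\le2d\,\delta_i.$$
The tensor $T_{i-1}-T'$ lies in $\mathcal E\cap\mathcal H(2r)$ and is determined before epoch $i$. Theorem 4, applied conditionally on the earlier epochs, gives
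$$\begin{aligned}
e_i+\delta_i&=2\,\mathbb E\langle\bar S_i-\mathcal C',\bar S_i-T_{i-1}\rangle+2\,\mathbb E\langle\bar S_i-\mathcal C',T_{i-1}-T'\rangle\\
&\le\frac{2B}{2^i}+2\sqrt{\frac{2d\,\omega\,\delta_{i-1}}{2^i}}\ \le\ \frac{2B+16d\omega}{2^i}+\frac{\delta_{i-1}}8.
\end{aligned}$$
Multiplying by $4^i$ yields
$$4^i\big(e_i+\tfrac12\delta_i\big)\le2^i(2B+16d\omega)+\tfrac12\big(4^{i-1}\delta_{i-1}-4^i\delta_i\big).$$
The last term telescopes. Sum over $i$, divide by $\sum_i4^i$, and use $\delta_0\le4B$ and $2^{i_*}>n/8$. By convexity,
$$\mathbb E\Big[\|\widehat{\mathcal C}-\mathcal C'\|^2+\tfrac12\|\widehat{\mathcal C}-T'\|^2\Big]\le\|\Pi(\mathcal C-T^*)\|^2+\frac{c\,d\,\omega}n. \tag{6}$$

**The error outside $\mathcal E$.** We compare with $T^*$ on orthogonal pieces, in the spirit of [21]. The projections
$$Q_j=P_1\otimes\dots\otimes P_{j-1}\otimes P_j^\perp\otimes\mathrm{Id}$$
are mutually orthogonal and sum to $\mathrm{Id}-\Pi$.

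Reshape with mode $j$ against all other modes. Then $Q_jT^*$ has rank at most $r^2$. By Cauchy–Schwarz and (A), the squared operator norm of $Q_j\mathcal C$ is at most $B\|P_j^\perp M_jP_j^\perp\|_{\rm op}$. The Eckart–Young theorem gives
$$\|Q_j\mathcal C\|^2\le\|Q_j(\mathcal C-T^*)\|^2+r^2B\|P_j^\perp M_jP_j^\perp\|_{\rm op}.$$
Sum over $j$, add (6), and average over the spaces $\mathcal F_j$. Lemma 7 and $m\le\ell\kappa^{d/2}$ give
$$\mathbb E\Big[\|\widehat{\mathcal C}-\mathcal C\|^2+\tfrac12\|\widehat{\mathcal C}-T'\|^2\Big]\le\|\mathcal C-T^*\|^2+\mathcal R_\ell. \tag{7}$$

By (2), $\|\mathrm{Trunc}_r(\widehat{\mathcal C})-\mathcal C\|\le\|\widehat{\mathcal C}-\mathcal C\|+\sqrt{d-1}\,\|\widehat{\mathcal C}-T'\|$. By Cauchy–Schwarz, its square is at most $2d-1$ times the bracket in (7). Taking the infimum over $T^*$ proves both bounds. ∎

## C Bounding Estimation Error

We prove Theorem 4. Write $\mathbb E_{t-1}$ for expectation given $Y_1,\dots,Y_{t-1}$. By (A) and $\|S_t\|^2\le B$,
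$$\mathbb E_{t-1}\|\langle G_t,u\rangle_{I^c}\|^2\le2Bm^{|I|}\|u\|^2+2B\|u\|^2.$$
So $\mathbb E_{t-1}G_tG_t^\top\in\mathfrak S$.

**Step 1: the potential stays small.** Let $\Phi_t=\operatorname{tr}e^{H_t}$. We use the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric matrices, and the bound $e^{x-x^2}\le1+x+x^2$ for real $x$. They give
$$\Phi_t\le\operatorname{tr}\big(R_t(\mathrm{Id}+Z_t+Z_t^2)\big).$$
By (5), $\mathbb E_{t-1}\operatorname{tr}(R_tZ_t^2)\le\operatorname{tr}(R_tV_t)+1$. Convexity of the trace exponential gives $\operatorname{tr}R_t+\operatorname{tr}(R_tV_t)\le\Phi_{t-1}$. Hence
$$\mathbb E_{t-1}\Phi_t\le\Phi_{t-1}+1+\langle U_t,\mathcal C'-S_t\rangle.$$

Since $\mathcal C'$ lies in the ball onto which we project, $\eta\langle U_t,\mathcal C'-S_t\rangle\le\langle S_t-T,\mathcal C'-S_t\rangle$. Using $\Phi_0=\nu$, we obtain for $t\le N$
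$$0\le\eta\,\mathbb E\Phi_t\le B+\sum_{i\le t}\mathbb E\langle S_i-T,\mathcal C'-S_i\rangle. \tag{8}$$
The function $S\mapsto\langle S-\mathcal C',S-T\rangle$ is convex, so (8) at $t=N$ proves the first claim.

Each summand in (8) is at most $\|\mathcal C'-T\|^2/4\le B$. By Jensen's inequality,
$$\mathbb E\log\Phi_t\le\Lambda:=\log\big((\nu+n)(n+1)\big)\le c\,ds\log(nr).$$
For a fixed unit vector $\psi$, put $v_i=\sup_{\Sigma\in\mathfrak S}\psi^\top\mathcal V_i(\Sigma)\psi$. Both $\psi^\top V_i\psi$ and $\mathbb E_{i-1}\psi^\top Z_i^2\psi$ are at most $v_i$. Since $\psi^\top H_t\psi\le\log\Phi_t$,
$$\sum_{i\le t}\mathbb E\,\psi^\top Z_i\psi\le\Lambda+2\sum_{i\le t}\mathbb Ev_i. \tag{9}$$

**Step 2: what each block measures.** Assume $\|\Delta\|=1$, and fix its cores from Lemma 2. For nonempty $J$, define
$$F_J(W)=s^{-|J|}\|W^\uparrow[J]\|^2.$$
Let $\psi$ be the vector of Lemma 1 in block $J$, using the core $g_j$ for both copies of mode $j$. Then $\psi^\top Z_i\psi=\theta_Js^{-|J|}\langle G_i^\uparrow[J],W_{i-1}^\uparrow[J]\rangle$. Expanding the square gives
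$$F_J(W_t)=\sum_{i\le t}F_J(G_i)+\frac2{\theta_J}\sum_{i\le t}\psi^\top Z_i\psi. \tag{10}$$
Lemma 2, with no modes contracted against $w$, gives $\mathbb EF_J(G_i)\le4B(m/\ell)^{|J|}$.

To bound $v_i$, fix $W$ and let $G$ have any second moment in $\mathfrak S$. Take $b\in\{1,2\}$, $I\subseteq A_b$ and $I'\subseteq A_{3-b}$. Expand $W^\uparrow[J\cup I']$ in an orthonormal basis of the modes $I'$, and apply Lemma 2 to each component. Since $s=\rho^2\ell$,
$$s^{-2|J|-|I|-|I'|}\,\mathbb E\big\|\langle G^\uparrow[J\cup I],W^\uparrow[J\cup I']\rangle_J\big\|^2\le4B\,\ell^{-|J|}(m/\ell)^{|I|}F_{J\cup I'}(W).$$
Insert this in the second moment bound of Lemma 1 and sum over $I$. The result is
$$v_i\le4B\,\theta_J^2\,\ell^{-|J|}\cdot\frac12\sum_{b=1}^2\kappa^{|A_b|}\sum_{I'\subseteq A_{3-b}}F_{J\cup I'}(W_{i-1}). \tag{11}$$
Thus the variance in each block is controlled by quantities that the blocks themselves measure.

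**Step 3: induction on time.** Put $\mu=1+96\Lambda/\ell\le c\,dr^2\log(nr)$. We claim that, for all $t\le N$ and all nonempty $J$,
$$\mathbb EF_J(W_t)\le4BN\Big[(m/\ell)^{|J|}+\mu\,\ell^{-(|J|-1)/2}\kappa^{d/2}\Big]. \tag{12}$$
This holds at $t=0$. Suppose it holds at all times before $t$.

We have $|J|+|A_1|+|A_2|=d$ and $|A_b|\le d/2$. Also $(1+\ell^{-1/2})^{d/2}\le2$, because $\ell\ge d^2$. So for $i\le t$,
$$\kappa^{|A_b|}\sum_{I'\subseteq A_{3-b}}\mathbb EF_{J\cup I'}(W_{i-1})\le4BN\big[\kappa^d+2\mu\kappa^{|A_b|+d/2}\big]\le12\mu BN\kappa^d.$$
By (11) and the choice of $\theta_J$, we get $\mathbb Ev_i\le\mu\ell/(192N)$. Then (9) gives
$$\sum_{i\le t}\mathbb E\,\psi^\top Z_i\psi\le\Lambda+\frac{\mu\ell}{96}\le\frac{\mu\ell}{48}.$$
Finally,
$$\frac2{\theta_J}\cdot\frac{\mu\ell}{48}=4BN\mu\,\ell^{-(|J|-1)/2}\kappa^{d/2},$$
so (10) proves (12) at time $t$.

**Step 4: the bias.** We have $\lang W_N,\Delta\rangle=\langle W_N^\uparrow[\{d\}],g_d\rangle$ and $\|g_d\|\le1$. By (12),
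$$\mathbb E\langle W_N,\Delta\rangle^2\le s\,\mathbb EF_{\{d\}}(W_N)\le8BNs\mu\kappa^{d/2}\le N\omega.$$
Since $\mathbb EW_N=N(\mathcal C'-\mathbb E\bar S)$, the second claim follows. ∎

## D Bounding the Error of Low Degree Estimators

We prove Theorem 5 by adapting the likelihood ratio calculation of [22].

**The family.** Fix a smooth $\chi$ with compact support in $(0,1)$ such that $|\chi|\le1$, $\int\chi=0$ and $\int\chi^2=1/2$. Put $\chi_i(x)=\chi(qx-i+1)$ for $1\le i\le q$. Let $k$ be the projection kernel onto $\operatorname{span}\{1,\chi_1,\dots,\chi_q\}\subset L^2[0,1]$. Then $k(x,x)\le2q+1$.

With $\gamma=\sqrt{2^d\tau}\le1$ and $\sigma\in\{\pm1\}^{d\times q}$, define
$$f_j=\sum_i\sigma_{ji}\chi_i,\qquad h_\sigma(x)=\gamma\prod_jf_j(x_j),\qquad p_\sigma=1+h_\sigma.$$
Our family consists of all $p_\sigma$ and the uniform density. Each member is bounded by two, equals its own embedding, and lies in $\mathcal H(2)$.

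To see that $p_\sigma$ is a hidden Markov model, draw signs $\xi$ with probabilities $2^{-d}(1+\gamma\prod_j\xi_j)$. Given $\xi$, draw the $X_j$ independently with densities $1+\xi_jf_j$. The resulting density is $p_\sigma$, and $(\xi_j,\xi_1\cdots\xi_j)$ is a Markov chain on four states.

For independent uniform $\sigma$ and $\sigma'$, we have $\langle h_\sigma,h_{\sigma'}\rangle=\tau\prod_j\zeta_j$, where the $\zeta_j$ are independent averages of $q$ random signs. Their odd moments vanish, and $\mathbb E\zeta_j^a\le(a/q)^{a/2}$.

**The bound.** Let $\widehat p$ be an $L^2$-valued estimator of degree $D$, and let $\mathsf R^2$ be its largest risk on the family. Write $\mathbb E_0$ for expectation under the uniform density.

The likelihood ratio of $p_\sigma$ is $\sum_{I\subseteq[n]}\prod_{i\in I}h_\sigma(x^i)$. Let $L_\sigma$ be the part with $|I|\le D$. Under $\mathbb E_0$, the other terms are orthogonal to $\widehat p-1$. With $\Psi=\operatorname{avg}_\sigma L_\sigma h_\sigma$, it follows that
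$$\operatorname{avg}_\sigma\mathbb E_\sigma\langle\widehat p-1,h_\sigma\rangle=\mathbb E_0\langle\widehat p-1,\Psi\rangle.$$
Using $\binom n{a-1}\le\frac an(en/a)^a$ and the upper bound on $\tau$,
$$\mathbb E_0\|\Psi\|^2=\sum_{a=2}^{D+1}\binom n{a-1}\tau^a(\mathbb E\zeta_1^a)^d\le\sum_{a=2}^{D+1}\frac an\Big(\frac{en\tau a^{d/2-1}}{q^{d/2}}\Big)^a\le\frac1n\sum_{a\ge2}a2^{-a}\le\tau.$$
Since $\|h_\sigma\|^2=\tau$, Cauchy–Schwarz gives
$$\tau=\operatorname{avg}_\sigma\mathbb E_\sigma\langle p_\sigma-\widehat p,h_\sigma\rangle+\mathbb E_0\langle\widehat p-1,\Psi\rangle\le2\mathsf R\sqrt\tau.$$
Hence $\mathsf R^2\ge\tau/4$. ∎

**The lower bound in Corollary 6.** Differentiating, and interpolating between integer orders, shows that $h_\sigma$ has Sobolev norm $O(\sqrt\tau q^\beta)$. Take
$$q=\Big\lceil\big(n(D+1)^{d/2-1}\big)^{1/(2\beta+d/2)}\Big\rceil,\qquad \tau=c_0q^{-2\beta}.$$
Choose $c_0\le\min\{1/6,2^{-d}\}$ so small that the family lies in the Sobolev ball. The upper condition on $\tau$ in Theorem 5 then holds.

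We have $d_\alpha+\alpha(d/2-1)=d/2$. So for $D=m^\alpha\operatorname{polylog}n$, with $m$ as in Corollary 6, $q$ equals $n^{1/(2\beta+d_\alpha)}$ up to logarithmic factors. In particular $n\tau\ge2$ for large $n$. The risk is therefore at least $\tau/4\ge n^{-2\beta/(2\beta+d_\alpha)}/\operatorname{polylog}n$. ∎
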